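# The Number of Runs Needed to Sweep the TD Fixed Points of GQ(σ,λ)

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how many values of $\sigma$ must be run in order to know the temporal difference (TD) fixed points of $\mathrm{GQ}(\sigma,\lambda)$ for all $\sigma\in[0,1]$. A run returns the exact fixed point at one $\sigma$, and rewards are bounded by $1-\gamma$. For state aggregation, $\gamma\ge1/2$ and $\lambda>0$, accuracy $\epsilon$ takes $(1+o(1))\ln(1/\epsilon)/h$ runs in the worst case, where $h$ is the conformal modulus of a slit ellipse. At $\lambda=1$ we have $h=\operatorname{arccosh}(1/\gamma)$, so the count grows as the square root of the horizon. A fixed grid attains this count, and no deterministic adaptive procedure improves its leading constant. If $\lambda\le\gamma$, the same count is needed merely to select an $\epsilon$-best $\sigma$. For general linear features with stability constant $\kappa\ge120$, and $1/2\le\lambda\le\gamma$, the count is $\Theta(\kappa\ln\frac1{1-\lambda}\ln\frac1\epsilon)$ for small $\epsilon$.

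**Keywords:** Reinforcement Learning, Off-Policy Learning, Eligibility Traces, Lower Bounds

## 1. Introduction

In reinforcement learning, joining two algorithms by a parameter creates a continuum of new ones, and only finitely many of them can be run.

For example, $\mathrm Q(\sigma)$ [1] and $\mathrm Q(\sigma,\lambda)$ [2] join Tree Backup to Sarsa-type returns through a sampling parameter $\sigma$. Zhao and Yang [3] extend this family to linear function approximation under the name $\mathrm{GQ}(\sigma,\lambda)$. They write its key matrix as an affine combination of the matrices at $\sigma=0$ and $\sigma=1$, and they explore the family at 51 equally spaced values of $\sigma$. We ask how far such a sweep can be improved.

Earlier work on trace parameters adapts $\lambda$ greedily [4], or speeds up cross-validation over a given list of candidates [5]. For the related question of how values depend on a *policy*, there are degree bounds that grow with the number of states [6], and Taylor expansions within a radius of order $1-\gamma$ [7]. We know of no earlier lower bound on the size of a sweep over $\sigma$ or $\lambda$.

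### Our Main Works

We let each run return its TD fixed point exactly, and we allow any deterministic adaptive choice of runs.

Theorem 1 treats state aggregation with $\gamma\ge1/2$. It gives the number of runs with its sharp leading constant for every $\lambda\in(0,1]$, independently of the numbers of states and features. For $\lambda\ge1/2$ this number is $\Theta((1-\gamma)^{-1/2}\ln(1/\epsilon))$.

Then, Theorem 2 shows that in this setting, when $\lambda\le\gamma$, selecting one good $\sigma$ costs as much as recovering the whole family. This holds even if the true value function is known.

Finally, Theorem 3 treats general features with $1/2\le\lambda\le\gamma$. At small $\epsilon$ the count is linear in a stability constant $\kappa\ge120$. In particular, the non-singularity assumption of [3] gives no finite bound on the size of a sweep.

Several of our tools are classical. Approximating a parametric family through analyticity, and spacing its samples logarithmically, come from reduced basis methods [8] [9]. Conformal maps and the Borsuk–Ulam theorem are standard in the theory of widths [10]. Nacu and Peres [11] relate analytic functions to exponentially convergent Bernstein approximations. Our main step is to identify which analytic functions occur as curves of TD fixed points, with estimates that are uniform in the horizon.

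## 2. Preliminary

In this section, we fix the notation and define the cost of a sweep.

### 2.1. Off-Policy Evaluation

A *problem* consists of a finite Markov decision process, a target policy $\pi$, a behavior policy $\mu$, and a feature matrix $\Phi$ of full column rank $p$. Vectors are indexed by state-action pairs $x=(s,a)$, and $\mu(x)=\mu(a|s)$. Let $P$ be the transition matrix on pairs under $\pi$, let $r$ be the reward vector, and let $q^\pi=(I-\gamma P)^{-1}r$. An unmarked norm is the maximum norm or its operator norm.

**Assumption 1.** *The chain on pairs under $\mu$ is irreducible, with stationary distribution $\xi>0$, and $\|r\|\le1-\gamma$.*

Thus $\|q^\pi\|\le1$. We write $\Xi=\operatorname{diag}(\xi)$, $\|q\|_\Xi^2=q^\top\Xi q$ and $\Pi=\Phi(\Phi^\top\Xi\Phi)^{-1}\Phi^\top\Xi$.

### 2.2. The Unified TD Fixed Point

The trace coefficient of [2] [3] is $c_\sigma=(1-\sigma)\pi+\sigma\pi/\mu$. Put
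$$\Lambda_\sigma=\lambda\operatorname{diag}\big(\sigma+(1-\sigma)\mu(x)\big).$$
Since $\lambda\mu(x)c_\sigma(x)=\pi(a|s)\Lambda_\sigma(x,x)$, the expected return built on an estimate $q$ is $V=q+(I-\gamma P\Lambda_\sigma)^{-1}(r+\gamma Pq-q)$. Equivalently,
$$V=r+\gamma P\big(\Lambda_\sigma V+(I-\Lambda_\sigma)q\big).\tag1$$
We have $V-q^\pi=G_\sigma(q-q^\pi)$, where
$$G_\sigma=(I-\gamma P\Lambda_\sigma)^{-1}\gamma P(I-\Lambda_\sigma),\qquad I-G_\sigma=(I-\gamma P\Lambda_\sigma)^{-1}(I-\gamma P).\tag2$$
For $\sigma\in[0,1]$ the matrix $G_\sigma$ is nonnegative and $\|G_\sigma\|\le\gamma$ [12].

The *TD fixed point* $\theta_\sigma$ solves $A_\sigma\theta+b_\sigma=0$, where
$$A_\sigma=-\Phi^\top\Xi(I-G_\sigma)\Phi,\qquad b_\sigma=\Phi^\top\Xi(I-G_\sigma)q^\pi.\tag3$$
This says that $\Phi^\top\Xi(V-\Phi\theta)=0$ when $q=\Phi\theta$ in (1). We write $Q_\sigma=\Phi\theta_\sigma$. Our results concern this point, whichever solver computes it, and they do not use the convergence theorems of [3].

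### 2.3. Sweeps

An *$N$-run procedure* is a deterministic rule that knows $\gamma,\lambda,\pi,\mu,r,\Phi$ but not the transitions. It chooses $\sigma_1,\dots,\sigma_N\in[0,1]$ adaptively and receives each vector $\theta_{\sigma_j}$ exactly. It then outputs a curve $\hat Q_\sigma$. For a class of problems, define
$$E_N=\inf_{\text{procedures}}\ \sup_{\text{problems}}\ \sup_{\sigma\in[0,1]}\|\hat Q_\sigma-Q_\sigma\|,\qquad
W_N=\sup_{\text{problems}}\ \inf_{\dim U\le N}\ \sup_{\sigma\in[0,1]}\operatorname{dist}(Q_\sigma,U).$$
The second quantity is the worst-case Kolmogorov width of the family. The linear subspace $U$ may depend on the whole problem.

## 3. Dependence of the Fixed Point on σ

In this section, we first correct the affine formula of [3]. We then give the example behind our sharp lower bound.

### 3.1. The Key Matrix Is Not Affine

Equations (12) and (21) of [3] replace $(I-\gamma P\Lambda_\sigma)^{-1}$ by the convex combination of its values at $\sigma=0$ and $\sigma=1$. These matrices differ in general. With one state, two actions, uniform $\pi=\mu$ and the constant feature $1$,
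$$A_\sigma=-\frac{1-\gamma}{1-\gamma\lambda(1+\sigma)/2},$$
which is not affine in $\sigma$ when $\lambda>0$. We work with (3), which is what the traces of [3] produce.

### 3.2. A Counting Example

Bootstrapping from an aggregated value acts like a jump to another state of the same cell [13]. We use these jumps to count how often the trace is cut.

**Definition 1 (Gadget).** *A gadget is a finite set $Y$ with a substochastic matrix $P_Y$, rewards $\|r\|\le1-\gamma$, and features $\phi:Y\to\mathbb R^d$. It has anchors $y_1,\dots,y_d$, where $\phi(y_i)$ is the $i$-th unit vector, and every state is reachable from an anchor. For each $z\in[0,\lambda]$ the system*
$$V=r+\gamma P_Y\big(zV+(1-z)\Phi\theta\big),\qquad \theta_i=V(y_i)\quad(1\le i\le d)\tag4$$
*must have a unique solution. The curve of the gadget is $f(z)=\theta_1$.*

Appendix B shows that (4), with $z=\lambda\sigma$, is a limit of true TD fixed point equations.

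Fix $n\ge1$ and $a_0,\dots,a_n\in[-1,1]$. The *counting gadget* has the following states:

- anchors $(m,j)$ for $0\le j\le m\le n$, with $y_1=(0,0)$;
- non-anchors $(m,j)'$ for $1\le j\le m\le n$, where $(m,j)'$ has the feature vector of $(m,j-1)$;
- two absorbing anchors with rewards $\pm(1-\gamma)$, whose values in (4) are $\pm1$.

All other rewards are zero. For $m<n$, both $(m,j)$ and $(m,j)'$ move to $(m+1,j+1)'$. Both $(n,j)$ and $(n,j)'$ move to the absorbing anchors with probabilities $(1\pm a_j)/2$.

States with the same indices have the same value $V_{m,j}$. Hence (4) becomes
$$V_{n,j}=\gamma a_j,\qquad V_{m,j}=\gamma\big(zV_{m+1,j+1}+(1-z)V_{m+1,j}\big).$$
The curve is therefore a discounted Bernstein polynomial with arbitrary coefficients in $[-1,1]$:
$$f(z)=\gamma^{n+1}\sum_{j=0}^n a_j\binom nj z^j(1-z)^{n-j}.\tag5$$

## 4. An Interpolated Sweep

In this section, we derive the procedure that attains our upper bounds. For complex $z$, let
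$$g(z)=\operatorname{arccosh}(|z|+|1-z|),\qquad \Omega_\beta=\{z:g(z)<\beta\},\qquad \tau=\operatorname{arccosh}(1/\gamma).$$
The set $\Omega_\beta$ is the interior of an ellipse with foci $0$ and $1$. If $z=\sin^2(\vartheta/2)$, then $g(z)=|\operatorname{Im}\vartheta|$. So $g$ is the Green function of $\mathbb C\setminus[0,1]$, and it is subharmonic on $\mathbb C$.

For $\lambda\in(0,1]$, let $h=h(\gamma,\lambda)$ be the number such that $\Omega_\tau\setminus[0,\lambda]$ is conformally equivalent to $\{1<|w|<e^h\}$.

**Lemma 1.** *There is a conformal bijection $\chi:\Omega_\tau\to\Omega_h$ that is real on the real axis and maps $[0,\lambda]$ onto $[0,1]$. It satisfies $g(z)/\tau\le g(\chi(z))/h$. Moreover,*
$$\tau\le h\le\frac{\pi\tau}{2\arcsin\sqrt\lambda}.\tag6$$

Let $T(t)=T_N(1-2t)$, where $T_N$ is the Chebyshev polynomial. Its zeros are $t_j=\sin^2\frac{(2j-1)\pi}{4N}$. Given $\beta>0$ and $t\in[0,1]$, let $B_t$ map $\Omega_\beta$ conformally onto the unit disc, with $B_t(t)=0$ and $B_t'(t)>0$. Define the real weights
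$$w_j(t)=-\frac{T(t)\,B_t'(t_j)}{T'(t_j)\,B_t(t_j)},\tag7$$
with $w_j(t_i)=\mathbb I\{i=j\}$ at the nodes.

**Lemma 2.** *Let $F$ be analytic near $\overline{\Omega_\beta}$, with values in a finite-dimensional normed space. If $\|F\|\le M$ on $\overline{\Omega_\beta}$, then for $t\in[0,1]$,*
$$\Big\|F(t)-\sum_{j=1}^Nw_j(t)F(t_j)\Big\|\le\frac{M}{\sinh(N\beta)}.$$

Both lemmas are proved in **Appendix A**.

> **Algorithm 1** Interpolated sweep
>
> **Require:** $N$, $\beta>0$, and a continuous bijection $\psi:[0,1]\to[0,1]$.
>
> **for** $j=1$ **to** $N$ **do** compute the TD fixed point at $\sigma_j=\psi(t_j)$.
>
> **Output:** $\hat Q_\sigma=\Phi\hat\theta_\sigma$, where $\hat\theta_\sigma=\sum_jw_j(\psi^{-1}(\sigma))\,\theta_{\sigma_j}$.

**Computational complexity.** The nodes and weights do not depend on the problem, so the runs can be made in parallel. Given the weights, each $\hat\theta_\sigma$ costs $O(Np)$ operations.

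## 5. Complexity Analysis

In this section, we state matching bounds for two classes of features.

### 5.1. Additional Assumptions

**Assumption 2 (State Aggregation).** *Every row of $\Phi$ is a standard unit vector.*

**Assumption 3 (Stability).** *For all $\sigma\in[0,1]$, the matrix $A_\sigma$ is invertible and $S_\sigma=-\Phi A_\sigma^{-1}\Phi^\top\Xi$ satisfies $\|S_\sigma\|\le\kappa$.*

Assumption 3 is a quantitative, basis-independent form of the non-singularity assumption in [3]. Under Assumption 2 we have $\|\Pi\|=1$ and $S_\sigma=(I-\Pi G_\sigma)^{-1}\Pi$. So Assumption 3 then holds with $\kappa=1/(1-\gamma)$.

### 5.2. Main Results and Discussion

Below, $C$ denotes a positive absolute constant that may change from line to line.

**Theorem 1 (State Aggregation).** *Let $1/2\le\gamma<1$, $0<\lambda\le1$, $N\ge1$ and $u=Nh$. Over the problems satisfying Assumptions 1 and 2,*
$$\frac{e^{-u}}{C(1+u)^{3/2}}\ \le\ E_N,\,W_N\ \le\ \frac{u}{\sinh(u-1)}.\tag8$$
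*The upper bound requires $u>1$. Algorithm 1 attains it with $\psi=\chi^{-1}/\lambda$ and $\beta=h-1/N$. Hence, for $\epsilon\le1/10$, the least $N$ with $E_N\le\epsilon$ is*
$$\frac{\ln(1/\epsilon)+O(\ln\ln(1/\epsilon))}{h(\gamma,\lambda)}+O(1),\tag9$$
*with absolute implied constants.*

*Proof.* See **Appendix C**. □

**Remark 1 (Square-Root Law).** As $\gamma\to1$, we have $\tau\sim\sqrt{2(1-\gamma)}$. By (6), $\tau\le h\le2\tau$ for $\lambda\ge1/2$, and $h=\tau$ for $\lambda=1$. In the latter case the nodes are the Chebyshev points of $[0,1]$.

**Remark 2 (Sweeps over λ).** At $\sigma=1$ we have $\Lambda_\sigma=\lambda I$. The proof of Theorem 1 then applies with $z=\lambda$ ranging over $[0,1]$. So (8) and (9) also hold, with $h=\tau$, for a sweep of the off-policy $\mathrm{GQ}(\lambda)$ fixed points over $\lambda$.

One may only want a good value of $\sigma$. Suppose that a procedure is also given $q^\pi$ and a pair $x_0$ of interest. Minimizing $|\hat Q_\sigma(x_0)-q^\pi(x_0)|$ selects a parameter whose error at $x_0$ exceeds the optimum by at most twice the upper bound in (8). The next theorem shows that this rate is optimal.

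**Theorem 2 (Selection of σ).** *Let $1/2\le\gamma<1$, $0<\lambda\le\gamma$, $u=(N+2)h$ and $\Delta=e^{-u}/(C(1+u)^{3/2})$. Consider any $N$-run procedure that is also given $q^\pi$ and $x_0$, and that outputs $\hat\sigma$. There are a problem satisfying Assumptions 1 and 2, a pair $x_0$, and $\sigma^*\in(0,1)$ such that*
$$Q_{\sigma^*}(x_0)=q^\pi(x_0),\qquad |Q_{\hat\sigma}(x_0)-q^\pi(x_0)|\ge\Delta.$$
*On the same problem, $\|Q_{\hat\sigma}-q^\pi\|_\Xi\ge\|Q_{\sigma^*}-q^\pi\|_\Xi+\Delta/2$.*

*Proof.* See **Appendix D**. □

**Theorem 3 (General Features).** *Let $1/2\le\lambda\le\gamma<1$, $\kappa\ge120$ and $\ell=\ln\frac1{1-\lambda}$. Over the problems satisfying Assumptions 1 and 3, for every $N\ge1$,*
$$\frac{1-\gamma}{24\ell}\exp\Big(-\frac{60\pi N}{\kappa\ell}\Big)\ \le\ E_N,\,W_N\ \le\ \frac{5\kappa}{\sinh\big(N/(4\kappa\ell)\big)}.\tag{10}$$
*Algorithm 1 attains the upper bound with $\psi(t)=(1-e^{-\ell t})/\lambda$ and $\beta=1/(4\kappa\ell)$. Hence, for $\epsilon\le((1-\gamma)/\kappa)^3$, the least $N$ with $E_N\le\epsilon$ is $\Theta(\kappa\ell\ln(1/\epsilon))$.*

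*Proof.* See **Appendix E**. □

**Remark 3 (Non-Singularity Alone).** Let $\kappa\to\infty$ in (10). Over the problems whose matrices $A_\sigma$ are all invertible, $E_N\ge(1-\gamma)/(24\ell)$ for every $N$. Taking instead $\kappa=1/(1-\gamma)\ge120$ shows that the square-root law does not follow from the stability bound that aggregation satisfies.

**Remark 4 (Scope).** The hard problems have many states and large importance ratios. Each has a finite ratio bound, as [3] requires, but the bound varies with the problem. Also, $E_N$ concerns procedures that combine the outputs of runs. A method that stores the $p\times p$ matrices $A_{\sigma_j}$ has more information and is not covered by the lower bound on $E_N$. The bound on $W_N$ is a property of the fixed points themselves.

## 6. Consequences for Experiments

In this section, we evaluate the bounds at $\gamma=\lambda=0.99$, the values used in [3]. Inequality (6) gives $0.142\le h\le0.152$.

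With state aggregation, 51 runs of Algorithm 1 determine every fixed point to within $0.03$. With 100 runs, the guarantee is $6\times10^{-5}$. Asymptotically, each further decimal digit costs between 15.1 and 16.3 runs in the worst case.

The Baird features and the overlapping tilings in [3] do not satisfy Assumption 2. Remark 3 shows that, for general features, a guarantee between grid points needs more than non-singularity.

## 7. Conclusion

In this paper, we measured the $\mathrm{GQ}(\sigma,\lambda)$ family by the number of exact runs needed to recover its fixed points. In the parameter ranges of our theorems, we found this number with its leading constant for state aggregation, and up to absolute constants for stable linear features. Randomized procedures, noisy runs, and lower bounds under a common bound on the importance ratio remain open.

## Appendix

### A. Proofs of Lemmas 1 and 2

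*Proof of Lemma 1.* Let $\Psi$ map $\Omega_\tau\setminus[0,\lambda]$ conformally onto $\{1<|w|<e^h\}$, with the slit corresponding to the unit circle. This map is unique up to rotation, so we may arrange that $\Psi(\bar z)=\overline{\Psi(z)}$. Put $\chi=(2-\Psi-1/\Psi)/4$. It maps the slit ellipse bijectively onto $\Omega_h\setminus[0,1]$, and $g\circ\chi=\ln|\Psi|$.

The boundary values of $\Psi$ on the two sides of the slit are conjugate and have modulus one. So $\chi$ extends continuously, hence analytically, across the slit, which it maps into $[0,1]$. By the open mapping theorem the extension is injective. Its image is simply connected and therefore equals $\Omega_h$.

The function $g/\tau-\ln|\Psi|/h$ is subharmonic on the slit ellipse and has boundary values zero. Hence $g/\tau\le(g\circ\chi)/h$.

For (6), note that $\Omega_\tau\setminus[0,1]$ is equivalent to $\{1<|w|<e^\tau\}$. Monotonicity of the modulus gives $h\ge\tau$. The curves joining the slit to the ellipse form a family of modulus $2\pi/h$ ([14], Chapter 4). In the coordinate $\vartheta$, this family contains the vertical segments of two disjoint rectangles, each of width $2\arcsin\sqrt\lambda$ and height $\tau$. Hence $2\pi/h\ge4\arcsin(\sqrt\lambda)/\tau$. □

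*Proof of Lemma 2.* We may assume that $t$ is not a node. The map $B_t$ extends analytically across the ellipse. The residue theorem gives
$$F(t)-\sum_jw_j(t)F(t_j)=T(t)\oint_{\partial\Omega_\beta}\frac{F}{T}\,\frac{dB_t}{2\pi iB_t}.$$
On the boundary, $dB_t/(2\pi iB_t)$ is a probability measure and $|T|=|\cos N\vartheta|\ge\sinh(N\beta)$. Finally, $|T(t)|\le1$. □

### B. From Gadgets to Lower Bounds

In this appendix, the norm of a function is its supremum on $[0,\lambda]$. Call a class of gadgets *$(N,\delta)$-rich* if there is an $(N+1)$-dimensional space $\mathcal V$ of real continuous functions with the following property. For every $v\in\mathcal V$ with $\|v\|=1$, some finite combination of curves from the class satisfies
$$\sum_k|c_k|\le1,\qquad \Big\|\delta v-\sum_kc_kf_k\Big\|\le\delta/8.$$

**Step 1: A combination that $N$ measurements miss.**

**Lemma 3.** *An $(N,\delta)$-rich class contains finitely many gadgets, with curves $f_1,\dots,f_m$, such that the following holds. Any $N$ linear functionals on $\mathbb R^m$ have a common zero $c$ with $\|c\|_1\le1$ and $\|\sum_kc_kf_k\|\ge3\delta/4$.*

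*Proof.* Choose finitely many unit vectors $v_i\in\mathcal V$ whose open $1/8$-balls cover the unit sphere. Take all the gadgets used to approximate the functions $\delta v_i$, and let $c^i\in\mathbb R^m$ be the coefficient vectors. For unit $v$, put
$$\alpha_i(v)=\big(\tfrac18-\|v-v_i\|\big)_+-\big(\tfrac18-\|v+v_i\|\big)_+,\qquad c(v)=\frac{\sum_i\alpha_i(v)c^i}{\sum_i|\alpha_i(v)|}.$$
At most one term of each $\alpha_i$ is nonzero, so the denominator is positive. The map $c$ is odd and continuous, and $\|c(v)\|_1\le1$.

The function $\sum_kc_k(v)f_k$ is a convex combination of functions within $\delta/4$ of $\delta v$. Its norm is thus at least $3\delta/4$. By the Borsuk–Ulam theorem, the $N$ functionals all vanish at some $c(v)$. □

**Step 2: Embedding the gadgets in one problem.**

Take two copies of each gadget $k$, and negate the rewards in the second. Add a hub state $o$. Every state has two actions, *go* and *reset*, with $\pi(\text{go}|\cdot)=1$ and $\mu(\text{go}|\cdot)=\eta\in(0,1)$.

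- At a gadget state $y$, *go* earns $r(y)$ and moves by $P_Y$. The missing probability goes to $o$.
- The pairs $(y,\text{reset})$ and $(o,\text{go})$ earn zero and move to $o$. We call them *null pairs*.
- The pair $x_0=(o,\text{reset})$ earns zero and chooses the copy $(k,\pm)$ with probability $\nu_k^\pm$. It enters that copy at $y_1$ with probability $1-\sqrt\eta$, and at a uniformly chosen anchor otherwise. Call this entry distribution $\iota$.

For $\|c\|_1<1$, set $\nu_k^\pm=\max(\pm c_k,0)+(1-\|c\|_1)/(2m)$.

Each copy has its own block of features, with $\phi(y,\text{go})=\phi(y)$. The pair $x_0$ has its own indicator feature, and null pairs have zero features. We call this problem $\mathcal M_\eta(c)$. It satisfies Assumption 1, and $c$ affects only the transitions out of $x_0$.

If the gadgets use aggregation features, we put all null pairs in one additional cell, so that Assumption 2 holds. The weight of this cell at the fixed point is zero, and the other equations are unchanged.

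The target policy never moves between copies and never uses $x_0$. Within a copy, (1) is the first equation of (4), with $z_\eta=\lambda(\sigma+(1-\sigma)\eta)$ in place of $z$. The stationary masses of the pairs $(y,\text{go})$ in that copy are proportional to
$$\varrho^\top=\iota^\top(I-\eta P_Y)^{-1}.$$
So the fixed point equations of the copy are
$$\sum_y\frac{\varrho(y)}{\varrho(y_i)}\,\phi_i(y)\big(V(y)-\phi(y)^\top\theta\big)=0,\qquad1\le i\le d.\tag{11}$$
These equations do not involve $c$.

We have $\varrho(y_i)\ge\sqrt\eta/d$, while $\varrho(y)=O(\eta)$ at non-anchors. Also, $\phi_i$ vanishes at every anchor other than $y_i$. Thus, as $\eta\to0$, the system converges to (4) at $z=\lambda\sigma$, uniformly in $\sigma$. By compactness it is uniquely solvable for small $\eta$, and its solution converges uniformly.

The remaining equation is $Q_\sigma(x_0)=V(x_0)$. Since $\nu_k^+-\nu_k^-=c_k$ and $\iota$ concentrates on $y_1$, it gives
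$$Q_\sigma(x_0)=\sum_kc_kF_k(\sigma),\qquad F_k(\sigma)\to\gamma f_k(\lambda\sigma)\ \text{ uniformly as }\eta\to0.\tag{12}$$
The functions $F_k$ and all other coordinates of $\theta_\sigma$ are exactly independent of $c$. Likewise, $q^\pi(x_0)$ is linear in $c$, and the other entries of $q^\pi$ are independent of $c$.

**Step 3: The lower bounds.**

**Lemma 4.** *Let $\gamma\ge1/2$, and build $\mathcal M_\eta(c)$ from the gadgets of Lemma 3. For sufficiently small $\eta$, any class containing these problems has $E_N,W_N\ge\delta/8$.*

*Proof.* Run a procedure on $\mathcal M_\eta(0)$, and let $\sigma_1,\dots,\sigma_N$ be its choices. Apply Lemma 3 to the functionals $c\mapsto\sum_kc_kF_k(\sigma_j)$. The procedure receives the same answers on $\mathcal M_\eta(c/2)$ and $\mathcal M_\eta(-c/2)$ as on $\mathcal M_\eta(0)$, so it gives the same output.

By (12), the two true curves differ somewhere by at least $3\gamma\delta/4-o(1)\ge\delta/4$. The $o(1)$ term is uniform over $\|c\|_1\le1$. Hence $E_N\ge\delta/8$.

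For the width, consider $\mathcal M_\eta(0)$. Let $x_k$ be the pair $(y_1,\text{go})$ in the copy $(k,+)$. Suppose that every $Q_\sigma$ is within $\epsilon$ of the span of $U_1,\dots,U_N$. Apply Lemma 3 to the functionals $c\mapsto\sum_kc_kU_j(x_k)$. Then $|\sum_kc_kQ_\sigma(x_k)|\le\epsilon$ for all $\sigma$. Since $Q_\sigma(x_k)\to f_k(\lambda\sigma)$ uniformly, $\epsilon\ge3\delta/4-o(1)\ge\delta/8$. □

### C. Proof of Theorem 1

**Step 1: The upper bound.**

Let $\sigma$ be complex, with $z=\lambda\sigma\in\Omega_\tau$. Each diagonal entry of $\Lambda_\sigma$ equals $(1-\mu(x))z+\mu(x)\lambda$. The function $z\mapsto|z|+|1-z|$ is convex and attains its minimum at $\lambda$. Since $\|\Pi\|=1$, it follows that
$$\big\|\gamma P(\Lambda_\sigma+(I-\Lambda_\sigma)\Pi)\big\|\le\gamma\cosh g(z)<1.$$
By (1), the fixed point is $Q_\sigma=\Pi\big(I-\gamma P(\Lambda_\sigma+(I-\Lambda_\sigma)\Pi)\big)^{-1}r$. This expression is analytic for $z\in\Omega_\tau$. By convexity of $\cosh$,
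$$\|Q_\sigma\|\le\frac{1-\gamma}{1-\gamma\cosh g(z)}=\frac{\cosh\tau-1}{\cosh\tau-\cosh g(z)}\le\frac1{1-g(z)/\tau}.\tag{13}$$

Put $F(t)=Q_{\chi^{-1}(t)/\lambda}$ and $\beta=h-1/N$. Lemma 1 and (13) give $\|F\|\le1/(1-\beta/h)=u$ on $\overline{\Omega_\beta}$. Lemma 2 now bounds $E_N$. It also bounds $W_N$, because the output lies in the span of $N$ vectors.

**Step 2: Polynomials as curves of counting gadgets.**

We use Bernstein's inequality: a polynomial $f$ of degree at most $D$ that is bounded by $1$ on $[0,1]$ satisfies $|f(z)|\le e^{Dg(z)}$ on $\mathbb C$.

**Lemma 5.** *Let $f$ be a real polynomial of degree at most $D$, where $D\ge1$, and let $|f|\le1$ on $[0,1]$. Then $f/(20e^{\tau D}\sqrt{1+\tau D})$ is the curve of a counting gadget.*

*Proof.* Put $m=D/\tanh\tau$, $n=\lceil m+1/\ln(1/\gamma)\rceil$ and $k=n-m$. Since $n>D$, we can write $f(z)=\sum_ja_j\binom njz^j(1-z)^{n-j}$.

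Fix $0<j<n$. Put $\alpha=j/n$, $w=1-\alpha+\alpha e^{i\vartheta}$ and $z=\alpha e^{i\vartheta}/w$. Then $1-z=(1-\alpha)/w$, and extracting a Fourier coefficient gives
$$a_j\binom nj\alpha^j(1-\alpha)^{n-j}=\frac1{2\pi}\int_{-\pi}^{\pi}w^nf(z)e^{-ij\vartheta}\,d\vartheta.\tag{14}$$

We have $|w|=1/\cosh g(z)$. The concave function $y\mapsto Dy-m\ln\cosh y$ is maximal at $y=\tau$. Therefore
$$|w|^m|f(z)|\le\gamma^me^{\tau D}.$$
Also, $|w|^2=1-4\alpha(1-\alpha)\sin^2(\vartheta/2)\le\exp(-4\alpha(1-\alpha)\vartheta^2/\pi^2)$. Hence
$$\frac1{2\pi}\int_{-\pi}^\pi|w|^k\,d\vartheta\le\sqrt{\frac{\pi}{8k\alpha(1-\alpha)}}.$$
The factor multiplying $a_j$ in (14) is at least $(8n\alpha(1-\alpha))^{-1/2}$ ([15], Chapter 10, Lemma 7). Together these bounds give
$$|a_j|\le\sqrt{\pi n/k}\;\gamma^me^{\tau D}.$$
This also holds for $j=0$ and $j=n$. Indeed, $|a_j|\le1$ there, and $\gamma^me^{\tau D}\ge1$ by comparing $y=\tau$ with $y=0$.

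Since $\ln(1/\gamma)=\ln\cosh\tau\le\tau\tanh\tau$, we have $n/k\le1+\tau D$. Moreover, $\gamma^{-k}\le e/\gamma\le2e$. Thus
$$|a_j|\le10\gamma^ne^{\tau D}\sqrt{1+\tau D}\le20\gamma^{n+1}e^{\tau D}\sqrt{1+\tau D}.$$
The claim follows from (5). □

**Step 3: Richness.**

We use Achieser's theorem ([16], Chapter V) in the following form. Let $f$ be analytic on $\Omega_\tau$, bounded by $1$ there, and real on the real axis. Then for every $D$, some real polynomial of degree at most $D$ is within $3e^{-\tau D}$ of $f$ on $[0,1]$.

Put $L=\lceil1/\tau\rceil$. Since $\gamma\ge1/2$, we have $1\le\tau L\le3$. Let $p_i$ be such an approximant for $D=iL$, and let $p_0=0$. The difference $p_i-p_{i-1}$ has degree at most $iL$ and is bounded by $6e^3e^{-\tau iL}$ on $[0,1]$.

By Lemma 5, this difference is a multiple of a counting curve, with a coefficient of size at most $C\sqrt i$. So $p_J$ is a combination of counting curves with total absolute weight at most $CJ^{3/2}$. It lies within $3e^{-J}$ of $f$.

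Let $\mathcal V$ consist of the real polynomials of degree at most $N$ composed with $\chi$. If $v\in\mathcal V$ has norm $1$ on $[0,\lambda]$, then Bernstein's inequality gives $|v|\le e^{Nh}=e^u$ on $\Omega_\tau$.

Apply the construction above to $f=e^{-u}v$, with $J=\lceil u\rceil+4$. It shows that $v$ is within $3e^{-4}<1/8$ of a combination of total weight at most $Ce^u(1+u)^{3/2}$. Hence the counting gadgets are $(N,\delta)$-rich with
$$\delta=\frac{e^{-u}}{C(1+u)^{3/2}}.\tag{15}$$
They use aggregation features, so Lemma 4 gives the lower bound in (8). Inverting the two bounds gives (9). □

### D. Proof of Theorem 2

**Step 1: A problem that is biased at every σ.**

Use (15) with $N+2$ in place of $N$, and enlarge $C$ so that $\delta\le1/4$. Let $n$ be the least integer with $\gamma^n\le1/2$. Then $\gamma^{n+1}\ge1/8$ and $\lambda^n\le1/2$.

To the gadgets of Lemma 3, add the counting gadget with $a_n=1$ and all other $a_j=0$. Its curve is $\gamma^{n+1}z^n$, and its true value at $y_1$ is $\gamma^{n+1}$. Let $c^0$ give it the coefficient $\delta/(8\gamma^{n+1})\le1/4$, and give all other gadgets the coefficient zero.

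On $\mathcal M_\eta(c^0)$, the error $D_0(\sigma)=Q_\sigma(x_0)-q^\pi(x_0)$ converges uniformly to $\frac{\gamma\delta}8((\lambda\sigma)^n-1)$ as $\eta\to0$. Hence
$$-\gamma\delta/8-o(1)\le D_0(\sigma)\le-\gamma\delta/16+o(1).$$

**Step 2: Hiding an exact parameter.**

Run the procedure on $\mathcal M_\eta(c^0)$. It chooses $\sigma_1,\dots,\sigma_N$ and outputs $\hat\sigma$. Apply Lemma 3 to the following $N+2$ functionals of $c$: the value (12) at these $N+1$ parameters, and $q^\pi(x_0)$.

On both problems $\mathcal M_\eta(c^0\pm c/2)$, the procedure receives the same information as before. So it again outputs $\hat\sigma$. The error at $x_0$ is now
$$D(\sigma)=D_0(\sigma)\pm\tfrac12\sum_kc_kF_k(\sigma).$$
For small $\eta$, we have $D(\hat\sigma)=D_0(\hat\sigma)\le-\Delta$, where $\Delta=\delta/40$.

For one choice of sign, $D$ is at least $\gamma\delta(3/8-1/8)-o(1)>0$ at some parameter. By continuity, $D$ has a zero $\sigma^*$ strictly between that parameter and $\hat\sigma$. In particular, $\sigma^*\in(0,1)$.

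**Step 3: The weighted error.**

As $\eta\to0$, the behavior chain alternates between the hub and the gadgets, so $\xi(x_0)\to1/2$ uniformly in $c$. Null pairs have zero error. The *go* pairs have total mass $\eta$, and their errors are at most $2$ by (13). Therefore
$$\|Q_{\sigma^*}-q^\pi\|_\Xi\le2\sqrt\eta,\qquad \|Q_{\hat\sigma}-q^\pi\|_\Xi\ge\Delta\sqrt{\xi(x_0)}.$$
For small $\eta$, the difference is at least $\Delta/2$. □

### E. Proof of Theorem 3

**Step 1: The upper bound.**

Let $\sigma\in[0,1]$ and $\zeta\in\mathbb C$ satisfy
$$\alpha:=\frac{\lambda|\zeta-\sigma|}{1-\lambda\sigma}\le\frac1{5\kappa}.$$
Then $|\Lambda_\zeta-\Lambda_\sigma|\le\alpha(I-\Lambda_\sigma)$ entrywise. Hence $R=(I-\gamma P\Lambda_\sigma)^{-1}\gamma P(\Lambda_\zeta-\Lambda_\sigma)$ satisfies $|R|\le\alpha G_\sigma$ entrywise, and $\|R\|\le\alpha$.

By (2), $I-G_\zeta=(I-R)^{-1}(I-G_\sigma)$. It follows that
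$$\|I-G_\zeta\|\le\frac52,\qquad\|G_\zeta-G_\sigma\|\le\frac{2\alpha}{1-\alpha}\le\frac1{2\kappa}.$$
If $-A_\zeta\theta=\Phi^\top\Xi q$, then $\Phi\theta=S_\sigma(q+(G_\zeta-G_\sigma)\Phi\theta)$, and so $\|\Phi\theta\|\le2\kappa\|q\|$. Thus $A_\zeta$ is invertible, and (3) gives $\|Q_\zeta\|\le5\kappa$.

Take $\beta=1/(4\kappa\ell)$. Each $t'\in\overline{\Omega_\beta}$ is within $\sinh(\beta)/2\le1/(6\kappa\ell)$ of some $t\in[0,1]$. For $\zeta=\psi(t')$ and $\sigma=\psi(t)$, we get
$$\alpha=|e^{\ell(t-t')}-1|\le e^{1/(6\kappa)}-1\le\frac1{5\kappa}.$$
So Lemma 2 applies to $F(t)=Q_{\psi(t)}$ with $M=5\kappa$. This bounds both $E_N$ and $W_N$.

**Step 2: A stable gadget with a prescribed pole.**

Write $z=1-e^{-s}$ with $s\in[0,\ell]$. Put $\omega=60/\kappa\le1/2$, and let $\Gamma$ be the boundary of the rectangle $[-\omega,\ell+\omega]+i[-\omega,\omega]$. For $t\in\Gamma$,
$$|1-e^{s-t}|\ge\min(\sin\omega,\,1-e^{-\omega})\ge\omega/2.\tag{16}$$
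Fix $t\in\Gamma$, and let $s_0$ be the point of $[0,\ell]$ nearest to $t$. Define
$$\zeta=1-e^{-t},\qquad z_0=1-e^{-s_0},\qquad w=\frac{1-z_0\zeta}{\gamma(1-\zeta)},\qquad K=\frac{1-z_0\zeta}{1-z_0}.$$
Then $w=(e^{t-s_0}+z_0)/\gamma$ and $K=1+z_0e^{s_0-t}$. Hence $|w|\le6$ and $1\le|K|\le3$.

The gadget has anchors $y_1,y_2$ and non-anchors $y_1',y_2'$. The state $y_i$ moves to $y_i'$. The state $y_i'$ stays in place with probability $z_0/\gamma\le1$ and leaves the gadget otherwise.

Write $\Theta=\theta_1+i\theta_2$. Choose the features of $y_1'$ and $y_2'$ so that their predictions are the real and imaginary parts of $w\Theta$. Only the anchors have rewards, and we write $\rho=r(y_1)+ir(y_2)$. System (4) reduces to
$$\Theta=\rho+\frac{\gamma(1-z)}{1-z_0z}\,w\Theta.$$
We have
$$1-\frac{\gamma(1-z)w}{1-z_0z}=\frac{(z-\zeta)(1-z_0)}{(1-\zeta)(1-z_0z)}\ne0.$$
So the solution is unique, and it equals
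$$\Theta=\rho\Big(1-\frac{K}{1-e^{s-t}}\Big).\tag{17}$$

We also allow *constant gadgets*, which consist of one anchor with $P_Y=0$. For any complex $\alpha$ with $|\alpha|\le1-\gamma$, take $\rho=\alpha/K$ in (17). This shows that $\operatorname{Re}\big(\alpha/(1-e^{s-t})\big)$ is the difference of two gadget curves.

We now check Assumption 3 for $\mathcal M_\eta(c)$, built from finitely many of these gadgets. Let $\|q\|\le1$. Within a copy, $S_\sigma q$ solves (11) with zero rewards and with $V+q$ in place of $V$. For a gadget with a pole, the solution converges as $\eta\to0$ to (17) with $\rho=q(y_1,\text{go})+iq(y_2,\text{go})$. The convergence is uniform in $\sigma$ and $q$.

By (16), the limiting predictions are bounded by
$$6\sqrt2\,(1+6/\omega)<56/\omega.$$
In a constant gadget they are bounded by $1$. Finally, $(S_\sigma q)(x_0)=q(x_0)+(G_\sigma S_\sigma q)(x_0)$, and the last term involves only *go* pairs. Hence, for small $\eta$,
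$$\|S_\sigma\|\le1+56/\omega\le\kappa$$
for all $c$ and $\sigma$.

**Step 3: Richness.**

Let $\mathcal V$ be the real span of $\cos(\pi js/\ell)$ for $0\le j\le N$. A unit element $v$ is bounded by $1$ on the real line. By Bernstein's inequality, $|v|\le e^{\pi N\omega/\ell}$ on $\Gamma$. The residue theorem gives
$$v(s)=\frac1{2\pi i}\oint_\Gamma\frac{v(t)\,dt}{1-e^{s-t}},\qquad s\in[0,\ell].$$
The contour has length $2\ell+8\omega\le8\ell$.

Approximate the integral uniformly by Riemann sums and take real parts. By Step 2, $v$ is a uniform limit of combinations of gadget curves with total absolute weight at most $3\ell e^{\pi N\omega/\ell}/(1-\gamma)$. So these gadgets are $(N,\delta)$-rich with
$$\delta=\frac{1-\gamma}{3\ell}\exp\Big(-\frac{60\pi N}{\kappa\ell}\Big).$$
Lemma 4 gives the lower bound in (10).

If $\epsilon\le((1-\gamma)/\kappa)^3$, then $(1-\gamma)/(24\ell)\ge\epsilon^{2/3}$ and $\kappa\le\epsilon^{-1/3}$. Both sides of (10) then give $N=\Theta(\kappa\ell\ln(1/\epsilon))$. □
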